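# Error Rate Derivatives of Equiprobable Constellations: Rate-Dependent Bounds and Extremal Examples

Claude

*Autonomous unpublished manuscript*

**Abstract**— The known universal bounds on the derivatives of the symbol error rate (SER) $P_e$ in the SNR $\gamma$ grow with the dimensionality $n$. We determine how far they can be improved for maximum-likelihood detection of $M$ equiprobable points in the AWGN channel. The largest possible value of $\gamma^2|P_e''|$ is of order $\min(n,\ln M)$, so the second derivative has a dimension-free bound. For the $k$-th derivative, $k\ge3$, replacing $n$ by $\ln M$ in the bound $n^{k/2}$ gives a false statement. When $\ln M\ge\sqrt n$, the exact order is $\min(n,\ln M)\,n^{k/2-1}$, and it is attained by a two-shell construction. For given $n$ and $\gamma\ge1$ and unrestricted $M$, the exact order is found for every $k\ge2$. The best upper bound on $\gamma^2P_e''$ is asymptotic to $N/\sqrt{8\pi e}$ as $N=n\gamma/(2n+\gamma)\to\infty$. An application to fading is given.

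## I. INTRODUCTION

Bounds on SER derivatives control the step sizes of optimization algorithms, the gain from power sharing and the loss due to fading. Loyka, Kostina and Gagnon [1], [2] bounded $\gamma|P_e'|$ and $\gamma^2|P_e''|$ for the maximum-likelihood (ML) detector by quantities of order $\sqrt n$ and $n$. Dulek [3] gave universal bounds for derivatives of all orders. Only the dimension spanned by the constellation matters (see, e.g., [4]), so the bound on $\gamma^2|P_e''|$ in terms of $M$ alone is of order $M$.

The bounds of [1], [2] are proved for one decision region at a time and are attained by spherical regions. The regions of an actual constellation must fit together, and this paper uses that constraint. For equiprobable points, the best bounds on $\gamma^k|d^kP_e/d\gamma^k|$ turn out to be as follows, up to factors depending only on $k$.

| Given | Derivative | Best bound | Range |
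|---|---|---|---|
| $n,M$ | $k=2$ | $\min(n,\ln M)$ | all $n,M$ |
| $n,M$ | $k\ge3$ | $\min(n,\ln M)\,n^{k/2-1}$ | $\ln M\ge\sqrt n$ |
| $n,\gamma$ | $k\ge2$ | $\min(n,\gamma)\,n^{k/2-1}$ | $\gamma\ge1$ |

The first row improves the dependence on $M$ exponentially, and it is false for individual decision regions. For $k\ge3$ and $\ln M<\sqrt n$ we prove a lower bound of order $(\ln M)^{k-1}$, but no matching upper bound.

The upper bounds use the incremental channel of Guo, Shamai and Verdú [5], Nazarov's argument for Gaussian surface area [6], and Stein's method [7], [8]. The examples are built from Shannon's random spherical codes [9].

## II. SYSTEM MODEL

We use the real AWGN model

$$\mathbf r=\mathbf s+\boldsymbol\xi,\qquad \boldsymbol\xi\sim\mathcal N(\mathbf 0,\sigma_0^2\mathbf I),\qquad \gamma=1/\sigma_0^2, \tag{1}$$

with the normalization $\frac1M\sum_i|\mathbf s_i|^2=1$. Throughout, $\mathbf s$ is **uniformly distributed** on $M\ge2$ distinct points $\mathbf s_i\in\mathbb R^n$. The ML decision regions are the Voronoi regions $\Omega_i$, and

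$$P_c=1-P_e=\frac1M\int\max_i p_\xi(\mathbf r-\mathbf s_i)\,d\mathbf r, \tag{2}$$

where $p_\xi$ is the noise density. With $D=\gamma\,d/d\gamma$, the normalized derivatives are

$$\Delta_k(\gamma)=\gamma^k\frac{d^kP_e}{d\gamma^k}=D(D-1)\cdots(D-k+1)P_e. \tag{3}$$

We write $\ell=\min(n,\ln M)$, $\|f\|=\sup_{\gamma>0}|f(\gamma)|$ and $(x)_+=\max(x,0)$. The standard normal density, distribution function and tail are $\varphi$, $\Phi$ and $Q$, and $\varphi_n$ is the $n$-dimensional density. Positive constants $C$ are absolute, and $C_k$ depend only on $k$. Both may change from line to line.

The value $\Delta_k(\gamma)$ depends only on the points $\sqrt\gamma\,\mathbf s_i$, whose average energy is $\gamma$. Translating these points leaves it unchanged and can raise the energy by any amount. This gives the *translation property*: a value of $\Delta_k$ attained at one SNR is attained at every higher SNR by another constellation with the same $n$ and $M$.

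## III. UNIVERSAL BOUNDS ON SER DERIVATIVES IN SNR

Let $\mathrm{mmse}(\gamma)=E|\mathbf s-E[\mathbf s|\mathbf r]|^2$. The first result bounds the curvature of the SER by this estimation error.

**Theorem 1**: For any equiprobable constellation and any SNR,

$$|\Delta_1|\le\sqrt{\frac{\mathcal E}{2\pi}},\qquad |\Delta_2|\le73(1+\mathcal E),\qquad\text{where }\ \mathcal E=\frac\gamma2\,\mathrm{mmse}\!\left(\frac\gamma2\right). \tag{4}$$

**Proof**: see Appendix A.

**Corollary 1.1**: Let $I(\gamma)=I(\mathbf s;\mathbf r)$ be the mutual information in nats. Then

$$|\Delta_2|\le73\big(1+\min(n,2I(\gamma))\big)\le73(1+2\ell). \tag{5}$$

**Proof**: Using the observation itself as the estimate gives $\mathcal E\le n$. The MMSE is nonincreasing and $dI/d\gamma=\mathrm{mmse}/2$ [5], so $\mathcal E\le2I(\gamma)\le2\ln M$. Q.E.D.

*Example*: No bound of order $\ln M$ holds for the error rates of individual symbols. Take the origin and the $2n$ points $\pm c\,\mathbf e_j$. The central region is a cube, with probability of correct decision $(1-2Q(t))^n$, where $t^2\propto\gamma$. If $2nQ(t_0)=1$ and $t^2=t_0^2(1+x/\ln n)$, this probability tends to $\exp(-e^{-x})$. Its normalized second derivative therefore reaches the order $(\ln M)^2$.

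The improvement in (5) carries over to all higher derivatives.

**Theorem 2**: For any equiprobable constellation, any SNR and any $k\ge2$,

$$|\Delta_k|,\ |D^kP_e|\ \le\ C_k\min(n,\ln M,1+\gamma)\,n^{k/2-1}. \tag{6}$$

**Proof**: see Appendix B.

## IV. BEST BOUNDS FOR A GIVEN CONSTELLATION SIZE

The orders $\sqrt\ell$ and $\ell$ of the first two bounds suggest $\ell^{k/2}$ for the $k$-th derivative. The next theorem shows that the derivatives can be much larger.

**Theorem 3**: For every $k\ge2$, $n\ge1$ and $M\ge2$, some equiprobable $M$-point constellation in $\mathbb R^n$ has

$$\|\Delta_k\|\ge\frac1{C_k}\,\ell\,\min(\ell,\sqrt n)^{k-2}. \tag{7}$$

The construction uses random directions, whose decoding threshold is described by the following lemma.

**Lemma 1**: Let $\alpha>0$ and $b=n\alpha^2/(n+\alpha^2)\ge4$. There is an integer $J$, with $e^{b/12}\le J\le2+2/Q(\sqrt2\alpha)$, for which the following holds. Let $\mathbf u_1,\dots,\mathbf u_J$ be independent uniform unit vectors in $\mathbb R^n$. Let $\mathbf y$ equal $x\mathbf u_1$ plus standard Gaussian noise orthogonal to $\mathbf u_1$. Then $j=1$ maximizes $\mathbf u_j^T\mathbf y$ with probability $\Pr[\Xi<x]$, where

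$$\Xi=\alpha\,\frac{\chi}{\sqrt n}\,U,\qquad \Pr\big[U\notin[e^{-\epsilon},e^{\epsilon}]\big]\le3e^{-b\epsilon/4}\quad(0<\epsilon\le\tfrac13). \tag{8}$$

Here $\chi^2$ is chi-square with $n-1$ degrees of freedom, and $U$ is independent of $\chi$ and has a density.

**Proof**: see Appendix C.

**Proof of Theorem 3**: We first allow at most $M$ points. Let $\eta$ be a small absolute constant, and put

$$L=\eta\ell,\qquad \alpha=\sqrt L,\qquad \nu=\min(n,\lfloor L^2\rfloor).$$

If $L<2/\eta$, then $\ell$ is bounded and BPSK satisfies (7). Otherwise $\sqrt\nu\le L\le\eta\nu$, which also gives $\sqrt\nu\ge1/\eta$.

(i) *Two shells.* Apply Lemma 1 in dimension $\nu$, where $b\ge L/2\ge\sqrt\nu/2$. Transmit the $2J$ points

$$t(\alpha-1)\mathbf u_j,\qquad t(\alpha+1)\mathbf u_j,\qquad j=1,\dots,J,$$

in unit noise, so that $t^2\propto\gamma$. For small $\eta$ we have $2J\le e^{2L}\le M$.

The detector picks the direction with the largest correlation, and then compares that correlation with $t\alpha$ to pick the shell. The correlation with the true direction is distributed as $\mathcal N(t(\alpha\pm1),1)$. Hence the ensemble average of $P_c$ is $\bar P_c=E\,\Psi(t,\Xi)$, where

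$$\Psi(t,x)=\begin{cases}\frac12\Phi(t(\alpha+1)-x),& t\alpha\le x,\\[2pt] \frac12\Phi(t(\alpha-1)-x)+\Phi(t)-\frac12,& t\alpha>x.\end{cases}$$

Both $\Psi$ and $\partial_t\Psi$ are continuous at $t\alpha=x$, and $|\partial_t\Psi|\le\alpha$. The second derivative jumps there:

$$\partial_t^2\Psi=\begin{cases}\frac12(\alpha+1)^2\varphi'(t(\alpha+1)-x),& t\alpha<x,\\[2pt] \frac12(\alpha-1)^2\varphi'(t(\alpha-1)-x)+\varphi'(t),& t\alpha>x.\end{cases} \tag{9}$$

Since $\Xi$ has a density, $\partial_t^2\bar P_c=E\,\partial_t^2\Psi(t,\Xi)$.

(ii) *Second and third derivatives.* By (8) and $E(\chi-\sqrt\nu)^2\le2$, there is an absolute constant $A$ such that, for all small $\eta$,

$$\Pr\big[|\Xi/\alpha-1|<\delta\big]\ge0.9,\qquad \delta=A/\sqrt\nu .$$

Put $t_\pm=1\pm\delta$. On this event $t_-\alpha<\Xi<t_+\alpha$. Since $\alpha\delta\le A\sqrt\eta$, the argument of the leading $\varphi'$ in (9) is $\mp1+O(\sqrt\eta)$ at $t=t_\pm$.

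Now use $\varphi'(\mp1)=\pm\varphi(1)$, $|\varphi'|\le\varphi(1)$, $1/\alpha\le\sqrt\eta$ and $4D^2=t^2\partial_t^2+t\partial_t$. For small $\eta$,

$$\pm D^2\bar P_c\big|_{t_\pm}\ge\frac L8\big(0.8\,\varphi(1)-O(\sqrt\eta)\big)\ge\frac L{50}.$$

By Theorem 2, differentiation commutes with the ensemble average. Hence, for some realization, $D^2P_c$ rises by at least $L/25$ between $t_-$ and $t_+$. This interval has length at most $5\delta$ in $\ln\gamma$, so

$$\|D^2P_e\|\ge\frac L{50},\qquad \|D^3P_e\|\ge\frac{L\sqrt\nu}{125A}. \tag{10}$$

(iii) *Higher derivatives.* The Landau–Kolmogorov inequality [10] states that $\|f'\|^j\le C_j\|f\|^{j-1}\|f^{(j)}\|$ for supremum norms on the real line. For $k\ge3$, apply it with $j=k-2$ to $f=D^2P_e$, viewed as a function of $\ln\gamma$. Theorem 2 gives $\|f\|\le C\ell$, so (10) yields

$$\|D^kP_e\|\ge\ell\,\nu^{k/2-1}/C_k,\qquad k\ge2.$$

To pass to $\Delta_k$, note that a bounded $g$ with bounded derivative satisfies $g(x)=-\int_0^\infty e^{-ju}(g'-jg)(x+u)\,du$ for $j\ge1$. Therefore

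$$j\|g\|\le\|g'-jg\|,\qquad \|g'\|\le2\|g'-jg\|. \tag{11}$$

Applying (11) to the factors in (3) gives $\|D^kP_e\|\le2^{k-1}\|\Delta_k\|$. Since $\sqrt\nu\ge\min(\ell,\sqrt n)/C$, (7) follows.

(iv) *Exactly $M$ points.* Embed the constellation, of size $M_0\le M$, in $\mathbb R^n$. Take $\lfloor M/M_0\rfloor$ copies, add single points to reach $M$, and move these pieces far apart. At each fixed noise level, the SER tends to $\theta$ times the original SER, where $\theta=\lfloor M/M_0\rfloor M_0/M\ge1/2$. The derivatives converge as well, since those of every order are uniformly bounded. Restoring unit energy does not change $\|\Delta_k\|$. Q.E.D.

**Corollary 3.1**: The supremum of $\|\Delta_k\|$ over equiprobable $M$-point constellations in $\mathbb R^n$ is within a factor $C_k$ of $\ell\,n^{k/2-1}$ if $k=2$, or if $k\ge3$ and $\ln M\ge\sqrt n$.

**Proof**: Combine Theorems 2 and 3.

*Example*: At the rate $R=(\ln M)/n$, with $n^{-1/2}\le R\le1$, the best bound has order $Rn^{k/2}$ for every $k\ge2$. Knowing the rate thus gains the same factor $R$ for all these derivatives.

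## V. BEST BOUNDS FOR A GIVEN SNR

Here $M$ is unrestricted, and the bound may depend only on $n$ and $\gamma$, as in [1]. For a spherical decision region, the maximum of $\Delta_2$ is asymptotic to $n/\sqrt{8\pi e}$. For a constellation, $n$ is replaced by

$$N=\frac{n\gamma}{2n+\gamma}. \tag{12}$$

The examples in this section rest on a form of the normal approximation for random spherical codes [9].

**Lemma 2**: Take the directions of Lemma 1, with $\alpha^2=\gamma_0$, as the constellation. If $N_0=n\gamma_0/(2n+\gamma_0)\to\infty$, then for each fixed $x$,

$$\bar P_c\big(\gamma_0(1+x\sqrt{2/N_0})\big)\to\Phi(x). \tag{13}$$

Consequently, for fixed $k$ and $x$, some realization satisfies

$$\Delta_k(\gamma_1)\ge(N_0/2)^{k/2}\big(Q^{(k)}(x)-o(1)\big)\quad\text{at some }\gamma_1=(1+o(1))\gamma_0. \tag{14}$$

**Proof**: We have $\bar P_c(\gamma)=\Pr[\Xi-z<\sqrt\gamma]$, where $z$ is an independent standard normal variable. Since $b\ge N_0$, (8) gives $U=1+O(1/N_0)$ in probability. Since $n\ge N_0$, the central limit theorem applies to $\chi$. Thus $(\Xi-z)/\alpha-1$ is asymptotically normal, with mean zero and variance $1/(2n)+1/\gamma_0=1/(2N_0)$. This proves (13).

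Take a $k$-th finite difference of $\bar P_e$ in $x$, with a fixed step. Choose a realization whose difference is at least this average, and apply the mean value theorem. Letting the step tend to zero slowly enough gives (14). Q.E.D.

**Theorem 4**: For any equiprobable constellation and any SNR,

$$\gamma^2P_e''\le\frac N{\sqrt{8\pi e}}+4\sqrt N. \tag{15}$$

If all points have equal energy, the same bound holds for $\gamma^2|P_e''|$. Along any sequence $(n,\gamma)$ with $N\to\infty$, there are equiprobable constellations with $\gamma^2P_e''=(1+o(1))N/\sqrt{8\pi e}$.

**Proof**: The bounds are proved in Appendix D. For attainability, apply (14) with $k=2$, $x=1$ and $\gamma_0=(1-\epsilon)\gamma$. Then $N_0\ge(1-\epsilon)N$ and $Q''(1)/2=1/\sqrt{8\pi e}$. Eventually $\gamma_1\le\gamma$, so the translation property applies. Let $\epsilon\to0$. Q.E.D.

*Example*: At 0 dB per dimension ($\gamma=n$) and large $n$, the spherical upper bound can be divided by 3, and by no larger constant.

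**Theorem 5**: For every $k\ge2$, $n\ge1$ and $\gamma\ge1$, the supremum of $|\Delta_k(\gamma)|$ over all equiprobable constellations in $\mathbb R^n$ is within a factor $C_k$ of $\min(n,\gamma)\,n^{k/2-1}$.

**Proof**: The upper bound is Theorem 2. For the lower bound, the translation property lets us assume $\gamma\le n$. For bounded $n$, use BPSK at SNR 1, where all its derivatives are nonzero.

For large $n$, take the ensemble of Lemma 2 with $\gamma_0=n$, and fix $x$ with $Q^{(k)}(x)>0$. Put $q=\lceil3n/\gamma\rceil$ and add $(q-1)J$ distinct points in a small ball around the origin, without renormalizing.

If the ball is small enough, the integral in (2) increases by at most 2 whenever the noise variance is at least $1/(2n)$. Hence

$$|qP_c^{\rm new}-P_c|\le2/J\to0.$$

So (13) holds for $q\bar P_c^{\rm new}$, and (14) holds for $q\Delta_k^{\rm new}$. We obtain

$$\Delta_k^{\rm new}\ge \frac{n^{k/2}}{C_kq}\ge\frac{\gamma\,n^{k/2-1}}{4C_k}$$

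at a noise level where the SNR of the enlarged constellation is at most $3n/q\le\gamma$. The translation property completes the proof. Q.E.D.

The exact constant in the lower bound on $P_e''$ for unequal energies is not determined here.

## VI. BOUNDS ON SER DERIVATIVES IN NOISE POWER

Jamming problems use the noise power $P_N=1/\gamma$ as the variable.

**Theorem 6**: Theorems 2 and 3, the bound (15) and its asymptotic attainability remain valid with $P_N^k\,d^kP_e/dP_N^k$ in place of $\Delta_k$.

**Proof**: This derivative equals $(-1)^kD(D+1)\cdots(D+k-1)P_e$, so Theorem 2 carries over. By reflection, $\|g'\|\le2\|g'+jg\|$ holds as in (11), so Theorem 3 carries over. For $k=2$ the derivative equals $\Delta_2+2\Delta_1$, and $-\sqrt{N/8}\le\Delta_1\le0$ by Appendix D. Q.E.D.

## VII. APPLICATIONS

*Fading and Power/Time Sharing*: For $n\le2$, fluctuations of the SNR never reduce the SER [1]. In higher dimensions they can act in either direction, but their effect has a dimension-free bound.

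**Theorem 7**: For any equiprobable constellation and any positive random SNR $\gamma$ with finite mean $\bar\gamma$,

$$\big|E\,P_e(\gamma)-P_e(\bar\gamma)\big|\le73(1+2\ell)\,(\ln\bar\gamma-E\ln\gamma). \tag{16}$$

**Proof**: By (5), both functions $\pm P_e(\gamma)-73(1+2\ell)\ln\gamma$ are convex. Apply Jensen's inequality to each. Q.E.D.

For maximum-ratio combining of $m$ i.i.d. Rayleigh branches, the last factor in (16) is at most $1/m$. A diversity order $m\gg\ln M$ therefore makes the difference from the non-fading SER small, for every dimensionality and average SNR.

## IX. APPENDIX

Integrals over facets are taken with respect to surface measure (counting measure if $n=1$).

### A. Proof of Theorem 1

The following lemma is Nazarov's argument [6], with a weight added in the second inequality.

**Lemma 3**: Let the facets $F$ of a convex polyhedron have outer unit normals $\mathbf a_F$ and lie in the planes $\mathbf a_F^T\mathbf z=h_F$, where $h_F$ may be negative. For any vector $\mathbf v$,

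$$\sum_F\frac{Q(h_F)}{\varphi(h_F)}\int_F\varphi_n\le1,\qquad \sum_F\frac1{1+(h_F)_+}\int_F(\mathbf v^T\mathbf z)^2\varphi_n\le4e|\mathbf v|^2. \tag{17}$$

**Proof**: Consider the prisms $\{\mathbf z+\lambda\mathbf a_F:\mathbf z\in F,\ \lambda>0\}$. They are disjoint, because $\mathbf z$ is the point of the polyhedron nearest to $\mathbf z+\lambda\mathbf a_F$. On a prism,

$$\varphi_n(\mathbf z+\lambda\mathbf a_F)=\varphi_n(\mathbf z)\,e^{-\lambda h_F-\lambda^2/2}.$$

Integrating over all prisms gives the first inequality.

For $\lambda\le1/(1+(h_F)_+)$, the exponential factor is at least $1/e$. In the same range, $(\mathbf v^T\mathbf z)^2\le\psi(\mathbf z+\lambda\mathbf a_F)$, where $\psi(\mathbf x)=2(\mathbf v^T\mathbf x)^2+2|\mathbf v|^2$. Since $\int\psi\varphi_n=4|\mathbf v|^2$, the second inequality follows. Q.E.D.

*Splitting the observation.* Let $\mathbf r_1$ be an observation of $\mathbf s$ at SNR $\gamma/2$, and let $\pi_i$ be the posterior probabilities given $\mathbf r_1$. For any bounded estimate $\mathbf m=\mathbf m(\mathbf r_1)$, put

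$$\mathbf v_i=\sqrt{\gamma/2}\,(\mathbf s_i-\mathbf m),\qquad H=\sum_i\pi_i|\mathbf v_i|^2,\qquad \mathcal E_{\mathbf m}=EH=\frac\gamma2E|\mathbf s-\mathbf m|^2 .$$

When $\mathbf s_i$ is sent, give the receiver also $\mathbf y=t\mathbf v_i+\mathbf z$, with independent standard Gaussian $\mathbf z$. The sufficient statistic

$$\frac{\mathbf r_1+t\sqrt{2/\gamma}\,\mathbf y+t^2\mathbf m}{1+t^2} \tag{18}$$

is an observation of $\mathbf s$ at SNR $\gamma(1+t^2)/2$. Therefore

$$P_c\big(\gamma(1+t^2)/2\big)=E\,W(t),\qquad W(t)=\int\max_ip_i\,d\mathbf y,\qquad p_i=\pi_i\varphi_n(\mathbf y-t\mathbf v_i). \tag{19}$$

At $t=1$, the first two $t$-derivatives of the left side are $DP_c$ and $D^2P_c$.

*Differentiation.* Fix $\mathbf r_1$. The region $K_i$ where $p_i$ is largest is the preimage of $\Omega_i$ under (18). It is thus a fixed polyhedron that is smoothly translated and dilated as $t$ varies.

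Let $F_{ij}$ be the common facet of $K_i$ and $K_j$, when there is one. Put $d_{ij}=|\mathbf v_i-\mathbf v_j|$ and $S_i=\partial_t\ln p_i=\mathbf v_i^T(\mathbf y-t\mathbf v_i)$. Since $p_i=p_j$ on $F_{ij}$, the boundary terms in $W'$ cancel. Differentiating this equality shows that $F_{ij}$ moves out of $K_i$ with normal velocity $(S_i-S_j)/(td_{ij})$. Hence, at $t=1$,

$$W'=\sum_i\int_{K_i}S_ip_i,\qquad W''=T_1-T_2+T_3, \tag{20}$$

where

$$T_1=\sum_i\int_{K_i}S_i^2p_i,\qquad T_2=\sum_i\int_{K_i}|\mathbf v_i|^2p_i,\qquad T_3=\sum_{i<j}\int_{F_{ij}}\frac{(S_i-S_j)^2}{d_{ij}}\,p_i .$$

Given $i$, we have $S_i\sim\mathcal N(0,|\mathbf v_i|^2)$. So $|W'|\le\sqrt{H/2\pi}$ and $0\le T_1,T_2\le H$.

*The boundary term.* On $F_{ij}$ write $d=d_{ij}$ and $\mathbf a=(\mathbf v_j-\mathbf v_i)/d$. The offsets of this facet in $K_i-\mathbf v_i$ and $K_j-\mathbf v_j$ are

$$h'=\mathbf a^T(\mathbf y-\mathbf v_i),\qquad h=-\mathbf a^T(\mathbf y-\mathbf v_j),\qquad h+h'=d .$$

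Label the pair so that $h\le h'$. There are two cases.

(i) Suppose $d\ge1$ and $h\ge-d/2$. Then $1+(h)_+\le1+(h')_+\le5d/2$, so

$$\frac{(S_i-S_j)^2}{d}\le\frac{5S_i^2}{1+(h')_+}+\frac{5S_j^2}{1+(h)_+}.$$

By the second inequality in (17), these facets contribute at most $20eH\le55H$.

(ii) Otherwise $h\le1/2$, and $\tau=\max(1,-2h)$ satisfies $d\le\tau$ and $|h|\le\tau/2$. Substituting $\mathbf v_i=\mathbf v_j-d\mathbf a$ gives $S_i-S_j=d(\mathbf a^T\mathbf v_j+h-d)$. Hence

$$\frac{(S_i-S_j)^2}{d}\le\tau^3\Big(2|\mathbf v_j|^2+\frac92\Big)\le\frac{Q(h)}{\varphi(h)}\big(16|\mathbf v_j|^2+36\big).$$

The last step uses $\tau^3\le8Q(h)/\varphi(h)$. For $|h|\le1/2$ this holds because $Q(h)/\varphi(h)>0.8$. For $h<-1/2$ it holds because $|h|^3\varphi(h)<1/2<Q(h)$. By the first inequality in (17), applied to each $K_j-\mathbf v_j$, these facets contribute at most $16H+36$.

Thus $T_3\le71H+36$. The same estimates with $t\mathbf v_i$ in place of $\mathbf v_i$ bound $W'$ and $W''$ near $t=1$, uniformly in $\mathbf r_1$. We may therefore differentiate (19) under the expectation, which gives

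$$|DP_c|\le\sqrt{\mathcal E_{\mathbf m}/2\pi},\qquad |D^2P_c|=|ET_1-ET_2+ET_3|\le72\,\mathcal E_{\mathbf m}+36. \tag{21}$$

Take $\mathbf m=E[\mathbf s|\mathbf r_1]$ and use $\Delta_2=D^2P_e-DP_e$ to obtain (4). Q.E.D.

### B. Proof of Theorem 2

We use two estimates that do not depend on $\gamma$. The first is $\mathbf m=\mathbf 0$, for which $\mathcal E_{\mathbf m}=\gamma/2$.

The second is the constellation point nearest to $\mathbf r_1$. Suppose $\mathbf s_i$ is sent. Let $\mathbf z_1$ be the normalized noise in $\mathbf r_1$, and let $\mathbf a_{ij}$ be the unit vector from $\mathbf s_i$ to $\mathbf s_j$. Then $|\mathbf v_i|\le2Y$, where $Y=\max_{j\ne i}(\mathbf a_{ij}^T\mathbf z_1)_+$. Since $Y\le|\mathbf z_1|$ and $\Pr[Y^2>x]\le Me^{-x/2}$, at every SNR

$$1+\mathcal E_{\mathbf m}\le1+4\min(n,\,2\ln M+2)\le C\ell .$$

For either estimate, set $t=1$ and change variables from $\mathbf y$ to $\mathbf r_2=\mathbf m+\sqrt{2/\gamma}\,\mathbf y$. The joint density of $(i,\mathbf r_1,\mathbf r_2)$ is

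$$\frac1M\Big(\frac\gamma{4\pi}\Big)^n\exp\Big(-\frac\gamma4\big(|\mathbf r_1-\mathbf s_i|^2+|\mathbf r_2-\mathbf s_i|^2\big)\Big).$$

The regions become $(\mathbf r_1+\mathbf r_2)/2\in\Omega_i$, so they and their facets do not depend on $\gamma$. The quantities $S_i$, $|\mathbf v_i|^2$ and $d_{ij}^2$ are proportional to $\gamma$. Consequently each of $ET_1$, $ET_2$, $ET_3$ has the form

$$f(\gamma)=\gamma^p\int_0^\infty e^{-\gamma u}\,d\mu(u),\qquad p\in\{n+1,n+2\},$$

with a fixed nonnegative measure $\mu$. By Appendix A, $f\le C(1+\mathcal E_{\mathbf m})$ on the positive axis.

Such an $f$ is analytic for $\mathrm{Re}\,\zeta>0$. On the disc $|\zeta-\gamma|\le\gamma/(2\sqrt n)$,

$$|f(\zeta)|\le\Big(\frac{|\zeta|}{\mathrm{Re}\,\zeta}\Big)^pf(\mathrm{Re}\,\zeta)\le\Big(1-\frac1{4n}\Big)^{-3n/2}f(\mathrm{Re}\,\zeta)\le2f(\mathrm{Re}\,\zeta).$$

Choosing the better of the two estimates gives $|D^2P_e|\le C\min(\ell,1+\gamma)$ on this disc. By Cauchy's inequality,

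$$\Big|\gamma^j\frac{d^j}{d\gamma^j}D^2P_e\Big|\le C\,j!\,(2\sqrt n)^j\min(\ell,1+\gamma).$$

The operator $D^{k-2}$ is a fixed linear combination of the operators $\gamma^jd^j/d\gamma^j$ with $j\le k-2$. This proves (6) for $D^kP_e$. The bound for $\Delta_k$ follows from (3) and (21). Q.E.D.

### C. Proof of Lemma 1

The cotangent of the angle between $\mathbf y$ and $\mathbf u_1$ is $x/\chi$. The cotangents for the other directions are i.i.d. and independent of $\chi$. Each is distributed as $z/\chi$, with $z$ standard normal, and has density $f(u)\propto(1+u^2)^{-n/2}$. Let $G$ be its tail function.

Put $c=\alpha/\sqrt n$ and $J=1+\lceil1/G(c)\rceil$. Let $cU$ be the largest of the $J-1$ competing cotangents. Direction 1 wins exactly when $x>c\chi U=\Xi$.

For $u\ge ce^{-1/3}$ we have $u^2\ge c^2/2$, and hence

$$\frac{d\ln(uf(u))}{d\ln u}=1-\frac{nu^2}{1+u^2}\le1-\frac b2\le-\frac b4 .$$

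It follows that $G(e^\epsilon u)\le e^{-b\epsilon/4}G(u)$ for such $u$. Therefore

$$\Pr[U>e^\epsilon]\le(J-1)G(ce^\epsilon)\le2e^{-b\epsilon/4},$$

$$\Pr[U<e^{-\epsilon}]\le\exp\big(-(J-1)G(ce^{-\epsilon})\big)\le\exp(-e^{b\epsilon/4})\le e^{-b\epsilon/4}.$$

The same tail inequality gives $G(c)\le e^{-b/12}$. Also,

$$G(c)\ge\Pr[\chi^2\le2n]\,Q(c\sqrt{2n})\ge\tfrac12Q(\sqrt2\alpha).$$

These two estimates give the bounds on $J$. Q.E.D.

### D. Proof of the bounds in Theorem 4

Work in unit noise $\mathbf z$, with the points $\mathbf x_i=\sqrt\gamma\,\mathbf s_i$. Now $F_{ij}$ denotes their Voronoi facets and $d_{ij}=|\mathbf x_i-\mathbf x_j|$. Let $\mathcal C$ be the event of a correct decision. For $0\le\rho<1$ and $\kappa=1-\rho$, define

$$\mathbf w_i=\kappa\mathbf x_i-\rho\mathbf z,\qquad S_i=\kappa\mathbf x_i^T\mathbf z-\rho(|\mathbf z|^2-n),\qquad \Gamma_i=\mathbf w_i^T\nabla S_i .$$

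The index is omitted when it is that of the transmitted point. For Lipschitz $g$, almost everywhere,

$$-\mathrm{div}\big(g(S_i)\mathbf w_i\varphi_n\big)=\big(S_ig(S_i)-\Gamma_ig'(S_i)\big)\varphi_n. \tag{22}$$

*A boundary identity.* At $\mathbf y\in F_{ij}$, evaluate $S_i$ and $\mathbf w_i$ at $\mathbf z=\mathbf y-\mathbf x_i$, and $S_j$ at $\mathbf z=\mathbf y-\mathbf x_j$. These two noise vectors have equal length, so $\varphi_n$ has the same value on both sides. Direct calculation gives

$$S_i-S_j=-\frac\kappa2\big(|\mathbf x_i|^2-|\mathbf x_j|^2\big),\qquad -\mathbf w_i^T\frac{\mathbf x_j-\mathbf x_i}{d_{ij}}=\frac{d_{ij}}2-\frac{S_i-S_j}{d_{ij}}.$$

Put

$$B[g]=\frac1M\sum_{i\ne j}\frac{d_{ij}}2\int_{F_{ij}}g(S_i)\varphi_n .$$

Integrating (22) over the decision regions yields

$$E\big[(Sg(S)-\Gamma g'(S))1_{\mathcal C}\big]=B[g]-\frac1M\sum_{i<j}\int_{F_{ij}}\frac{(S_i-S_j)(g(S_i)-g(S_j))}{d_{ij}}\,\varphi_n. \tag{23}$$

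When all $\mathbf x_i$ are multiplied by $t$, the facet $F_{ij}$ moves with normal velocity $d_{ij}/2$ in the coordinate $\mathbf z$. Thus $B[1]=2DP_c$, and (23) gives

$$2DP_c=E[S1_{\mathcal C}]\qquad\text{for every }\rho\text{ and }\gamma. \tag{24}$$

Differentiate (24) in $t$, keeping $\rho$ fixed. The moving boundary contributes $B[\mathrm{id}]$, where $\mathrm{id}(u)=u$. The integrand contributes $\kappa E[\mathbf x^T\mathbf z\,1_{\mathcal C}]$, which equals $2\kappa DP_c$ by (24) with $\rho=0$. Hence $4D^2P_c=B[\mathrm{id}]+2\kappa DP_c$, that is,

$$\Delta_2=-\tfrac14B[\mathrm{id}]+(1-\kappa/2)DP_c. \tag{25}$$

Take $g(u)=(-u)_+$. It is nonincreasing, so the last sum in (23) is nonpositive. Therefore

$$-B[\mathrm{id}]\le B[g]\le E\big[(\Gamma-S^2)_+1_{S<0}\big]. \tag{26}$$

*Normal approximation.* Choose $\rho=\gamma/(2n+\gamma)$. Then

$$V_i:=ES_i^2=E\Gamma_i=\kappa^2|\mathbf x_i|^2+2\rho^2n,\qquad \frac1M\sum_iV_i=2N,$$

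$$\mathrm{Var}\,\Gamma_i=9\kappa^2\rho^2|\mathbf x_i|^2+8\rho^4n\le9V_i .$$

Since $ES=0$, (24) gives $0\le DP_c\le\frac14E|S|\le\frac14\sqrt{2N}$.

Integrating (22) over $\mathbb R^n$ gives $E[S_ig(S_i)]=E[\Gamma_ig'(S_i)]$. For each $u$, Stein's equation $f'(x)-xf(x)=1_{x\le u}-\Phi(u)$ has a bounded solution with $|f'|\le1$ [7]. Taking $g(S)=f(S/\sqrt{V_i})$, as in [8], we obtain

$$\sup_u\big|\Pr[S_i\le u\sqrt{V_i}]-\Phi(u)\big|\le\frac{E|\Gamma_i-V_i|}{V_i}\le\frac3{\sqrt{V_i}}.$$

The function $(1-x^2)1_{-1<x<0}$ has total variation 2 and standard Gaussian mean $\varphi(1)$. Hence

$$E\big[(\Gamma_i-S_i^2)_+1_{S_i<0}\big]\le E|\Gamma_i-V_i|+E\big[(V_i-S_i^2)_+1_{S_i<0}\big]\le\varphi(1)V_i+9\sqrt{V_i}. \tag{27}$$

Average over $i$ and substitute in (25) and (26). This gives $\Delta_2\le\frac12\varphi(1)N+\frac52\sqrt{2N}$, which implies (15).

*Equal energies.* In this case the last sum in (23) vanishes for every $g$. With $g(u)=(u)_+$,

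$$B[\mathrm{id}]\le B[g]\le E\big[(S^2-\Gamma)_+1_{S>0}\big]=E\big[(\Gamma-S^2)_+1_{S>0}\big].$$

The equality holds because $E[(S^2-\Gamma)1_{S>0}]=0$. The estimate (27) applies equally on $S_i>0$, so (25) gives the same bound for $-\Delta_2$. Q.E.D.
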